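\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\inv}{inv}

\begin{document}

\title[Event-based controller synthesis for bisimulation]{Event-based controller synthesis for bisimulation of switched polynomial systems: finite controllers and exact complexity}
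\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the controller synthesis problem for bisimulation equivalence for a class of nonlinear hybrid systems, without assuming determinism or observability. The plant and the specification switch nondeterministically, with no state-dependent guards, among forward complete control systems whose dynamics, resets and outputs are polynomials with rational coefficients. The controller observes events, time and inputs and may disable events, but it does not measure the continuous state. We prove that if any controller exists then a finite automaton will do, and that existence is decidable and complete for the hyper-Ackermannian class $\bF_{\omega^\omega}$. It follows that no multiply recursive transformation reduces synthesis to the existence of a simulation between such systems. If the controller may read one polynomial measurement, the problem is undecidable.
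\end{abstract}

\maketitle

\section{Introduction}

Bisimulation~\cite{Park,Milner} allows one model to stand for another with a very different state space, and it has been carried over from concurrency theory to continuous~\cite{vdS} and switched~\cite{PSD} systems. Tabuada~\cite{Tab} asked, for all these classes at once, when a controller can make a plant bisimilar to a specification. He answered the question for \emph{faithful} plants, whose run is determined by what the controller sees. For these, a simulation of the specification by the plant is necessary and sufficient, and the specification is itself a controller. His paper closes with a call for algorithms that test this condition on control and hybrid systems.

Faithfulness fails as soon as one event can lead to two modes. The controller must then serve all the plant states compatible with its observations. This difficulty has been overcome for finite transition systems~\cite{LX,ZKJ,Takai}, which have finitely many sets of states, and there is a separate theory for linear systems~\cite{VvdS}. In a hybrid system the set of compatible states can grow without bound, and we know of no earlier decision procedure for nondeterministic plants with nonlinear dynamics. This leads to the following problem, whose terms are defined in Sections~\ref{Sec:Systems} and~\ref{Sec:Bisim}.

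\begin{problem}\label{Prob}
Let the plant $P$ and the specification $S$ be nondeterministic switched polynomial systems. Decide whether some controller $C$, which observes events, time and inputs and acts by disabling events, makes $C\parallel P$ bisimilar to $S$, and construct one when it exists.
\end{problem}

Our switched systems have rational coefficients, forward complete flows and no guards. The controller does not measure the continuous state, but it may have any amount of memory. We prove the following.
\begin{enumerate}
\item If a controller exists, then there is one with finitely many states that ignores time and inputs (Theorem~\ref{Thm:Finite} and Corollary~\ref{Cor:Poly}). The same holds for analytic systems on compact manifolds.
\item Problem~\ref{Prob} is decidable and complete for the class $\bF_{\omega^\omega}$. It is already hard when the plant is known to simulate the specification (Theorem~\ref{Thm:Main}).
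\item Simulation between such systems lies in the much smaller class $\bF_\omega$. Hence the simulation criterion cannot be restored by any multiply recursive, let alone primitive recursive, preprocessing. No multiply recursive function bounds the number of controller states (Corollary~\ref{Cor:Sep}).
\end{enumerate}
The restriction on measurements cannot be dropped: one polynomial sensor makes the problem undecidable (Proposition~\ref{Prop:Undec}).

Several of our tools have earlier sources. Sets of pairs of plant and specification states serve as controller states in~\cite{LX,ZKJ,Takai}. Hilbert's basis theorem gives termination of backward analysis for polynomial programs~\cite{MOS}, games~\cite{GL} and differential equations~\cite{Boreale}, and our termination argument is a form of the Noetherianity of powerspaces~\cite{GL}. The lower bound follows the scheme of~\cite{CS,Schnoebelen}, in which a fast-growing function is computed forwards and then backwards. It uses a coding of ordinals by finite sets of vectors from the study of bad sequences~\cite{AFS,Bala}, and the device of~\cite{BDSW} for recording an illegal decrement by a multiplication. The new steps are the elimination of time and inputs from the controller, a reversible computation on those codes, and a construction that lets the plant test the memory of a controller without exposing it to the specification.

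\section{Notation}

We write $L^*$ for the set of finite strings over $L$ and $\epsilon$ for the empty string. The $u$-th iterate of a map $G$ is $G^u$. The natural sum of ordinals is denoted by $\bigoplus$. A natural sum of powers of $\omega$ decreases if at least one term is removed and finitely many terms are added, each smaller than some removed term.

The fast-growing functions are defined as in~\cite{Schmitz}:
$$F_0(n)=n+1,\qquad F_{\alpha+1}(n)=F_\alpha^{n+1}(n),\qquad F_\lambda(n)=F_{\lambda(n)}(n),$$
where $(\gamma+\omega^{\beta+1})(n)=\gamma+\omega^\beta\cdot(n+1)$ and $(\gamma+\omega^\lambda)(n)=\gamma+\omega^{\lambda(n)}$ for limit $\lambda$. The Ackermannian class $\bF_\omega$ consists of the problems decidable in time $F_\omega(p(n))$ with $p$ primitive recursive. The hyper-Ackermannian class $\bF_{\omega^\omega}$ consists of those decidable in time $F_{\omega^\omega}(p(n))$ with $p$ \emph{multiply recursive}, that is, computable in time bounded by an iterate of some $F_\alpha$ with $\alpha<\omega^\omega$. Multiply recursive functions are closed under composition. We use four known facts.

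\begin{itemize}
\item[(F1)] It is $\bF_{\omega^\omega}$-complete to decide whether a Minsky machine of size $n$, started with zero counters, halts without the sum of its counters ever exceeding $F_{\omega^\omega}(n)$~\cite{Schmitz}.
\item[(F2)] No $\bF_{\omega^\omega}$-hard problem is decidable in multiply recursive time~\cite{Schmitz}.
\item[(F3)] Let $\alpha\in\{\omega,\omega^\omega\}$. Consider an algorithm with one main loop, in which the initialization, each pass and the final processing take time primitive recursive in the size of the current data. Suppose the data have an ordinal rank below $\omega^\alpha$ that decreases in every pass but the last, and that the coefficients of its hereditary Cantor normal form are bounded by a primitive recursive function of the size of the data. Then the problem decided is in $\bF_\alpha$. This combines the length function theorem of~\cite{SchmitzRP} with~\cite[Section~4]{Schmitz}.
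\item[(F4)] Radicals of ideals of $\Q[z_1,\dots,z_N]$, ideal membership, and the truth of first-order sentences over $\R$ are computable in primitive recursive time. The number of minimal primes of an ideal has a primitive recursive bound in the size of its generators~\cite{Seidenberg,Laplagne,BPR}.
\end{itemize}

\section{Systems with events and flows}\label{Sec:Systems}

\subsection{Transition systems}
Fix a finite set $L$ of \emph{events}, a possibly infinite set $\Theta$ of \emph{flow labels} disjoint from $L$, and a set $Y$ of outputs.

\begin{definition}
A transition system $T=(Q,I,\to,H)$ consists of a set $Q$ of states, a set $I\subseteq Q$ of initial states, a relation ${\to}\subseteq Q\times(L\cup\Theta)\times Q$ and an output map $H:Q\to Y$. It \emph{has flows} if, for each $\theta\in\Theta$, the transitions labelled $\theta$ form the graph of a map $\phi_\theta:Q\to Q$.
\end{definition}

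For a string $\pi\in\Theta^*$, the map $\phi_\pi$ applies the corresponding maps in order. Transitions labelled by events may be nondeterministic.

\subsection{Switched polynomial systems}

\begin{definition}
A switched polynomial system with continuous state $x\in\R^n$ and input $u\in\R^m$ consists of:
\begin{itemize}
\item a finite set of modes;
\item for each mode $q$, a vector field $f_q(x,u)$, a vector-valued output $h_q(x)$ and a possibly empty semialgebraic set $I_q\subseteq\R^n$;
\item a finite set of edges $(q,a,r,q')$, where $q,q'$ are modes, $a\in L$, and $r:\R^n\to\R^n$ is a reset map.
\end{itemize}
All these data are given by polynomials with rational coefficients. We assume that for constant $u$ the solutions of $\dot x=f_q(x,u)$ exist for all positive times.
\end{definition}

The associated transition system has states $(q,x)$ and output $h_q(x)$, and $(q,x)$ is initial when $x\in I_q$. Each edge gives transitions $(q,x)\tr{a}(q',r(x))$ for \emph{all} $x$, so there are no guards. Several edges may leave a mode with the same event. We take $\Theta=[0,\infty)\times\R^m$, and $\phi_{(\tau,u)}$ follows the vector field of the current mode for time $\tau$ with constant input $u$. Forward completeness is an assumption on the instances, which our algorithms do not check. It holds, for example, for linear dynamics.

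\section{Bisimulation and composition}\label{Sec:Bisim}

\subsection{General theory}

\begin{definition}
A relation $R\subseteq Q_1\times Q_2$ is a simulation from $T_1$ to $T_2$ if, whenever $(q_1,q_2)\in R$, we have $H_1(q_1)=H_2(q_2)$ and every transition $q_1\tr{l}q_1'$ is matched by some $q_2\tr{l}q_2'$ with $(q_1',q_2')\in R$. It is a bisimulation if its inverse is also a simulation. We write $q_1\sim q_2$ if some bisimulation contains $(q_1,q_2)$.

The system $T_2$ \emph{simulates} $T_1$ if some simulation relates each initial state of $T_1$ to an initial state of $T_2$. The systems are \emph{bisimilar} if each initial state of either one is related by $\sim$ to an initial state of the other.
\end{definition}

The interface of the controller is given by sets $L_u\subseteq L_o\subseteq L$, which are part of the instance. Events in $L_o$ are observed, and those in $L_u$ cannot be disabled. Events outside $L_o$ can be neither observed nor disabled.

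\begin{definition}
A \emph{controller} $C$ consists of an arbitrary set $Q_C$ of states, an initial state $\imath$, and transitions labelled by $L_o\cup\Theta$, such that each state has an $a$-transition for each $a\in L_u$. It is a \emph{finite supervisor} if $Q_C$ is finite and the transitions labelled by each $\theta\in\Theta$ are exactly the self-loops.

The closed loop $C\parallel P$ has states $Q_C\times Q_P$, initial states $\{\imath\}\times I_P$ and output $H_P(p)$ at $(c,p)$. For $l\in L_o\cup\Theta$ it has a transition $(c,p)\tr{l}(c',p')$ when $c\tr{l}c'$ and $p\tr{l}p'$. For $a\in L\setminus L_o$ it has a transition $(c,p)\tr{a}(c,p')$ when $p\tr{a}p'$. We say that $C$ \emph{enforces} $S$ if $C\parallel P$ is bisimilar to $S$.
\end{definition}

For $L_o=L$ this composition is the pullback over a one-state mediator used in~\cite{Tab}. Outputs must be preserved by the bisimulation but do not pass through the mediator. The continuous inputs are external signals common to the plant and the specification. A controller may record them, together with the switching times, and so compute the exact set of possible plant states.

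\subsection{An example}
Take $x\in\R$ with initial value $x_0$, zero vector fields, identity resets, $L_o=L=\{a,b\}$ and $L_u=\emptyset$. The plant starts in mode $0$, which has $a$-edges to modes $1$ and $2$. These have outputs $x$ and $x^2$, and each has a $b$-edge to mode $3$. Modes $0$ and $3$ have output $0$. The specification is the plant with one more $a$-edge, from mode $0$ to a mode $4$ with output $x$ and no outgoing edges.

The plant simulates the specification for every $x_0$, with mode $1$ answering mode $4$. A controller, however, can match mode $4$ only through an $a$-successor that disables $b$. This successor also meets plant mode $2$, and the resulting state has a match only if $x_0^2=x_0$. When this equality holds, the controller that chooses on $a$ whether to allow $b$ enforces the specification. Thus a controller exists exactly for $x_0\in\{0,1\}$.

\section{Existence and synthesis of finite controllers}

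\subsection{General theory}
Let $P$ and $S$ be transition systems with flows. Put
$$Z=Q_P\times Q_S,\qquad Z_0=\{(p,s)\in Z\mid H_P(p)=H_S(s)\},$$
and let $\phi_\pi$ act on both components of $Z$. For $V\subseteq Z$ define
$$\inv V=\{z\in Z\mid \phi_\pi(z)\in V\text{ for all }\pi\in\Theta^*\}\subseteq V.$$
For $a\in L$ and a finite family $\cU$ of subsets of $Z$, let $\pre_a(\cU)$ be the set of pairs $(p,s)$ such that:
\begin{itemize}
\item[(i)] for every $U\in\cU$ and every $p\tr{a}p'$ there is $s\tr{a}s'$ with $(p',s')\in U$;
\item[(ii)] for every $s\tr{a}s'$ there are $U\in\cU$ and $p\tr{a}p'$ with $(p',s')\in U$.
\end{itemize}
The members of $\cU$ stand for the $a$-successors of a controller state, and $\cU=\emptyset$ stands for disabling $a$.

\begin{definition}
The pair $(P,S)$ is \emph{Noetherian} if there is a collection $\cK$ of subsets of $Z$ such that:
\begin{itemize}
\item[(N1)] $\cK$ has no infinite strictly decreasing chain;
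\item[(N2)] $\cK$ contains $Z_0$, is closed under $\cap$ and $\inv$, and contains $\pre_a(\cU)$ for all $a\in L$ and all finite $\cU\subseteq\cK$;
\item[(N3)] if $W\subseteq Z$, $\cV\subseteq\cK$ is finite, and for each $\pi\in\Theta^*$ the set $\phi_\pi(W)$ lies in some member of $\cV$, then $W\subseteq\inv V$ for some $V\in\cV$.
\end{itemize}
\end{definition}

Condition (N3) says that a choice among finitely many members of $\cK$ need not depend on the flow.

We define finite nonempty families $\cV_k\subseteq\cK$. Let $\cV_0=\{Z_0\}$, and let $\cV_{k+1}$ consist of all sets
\begin{equation}\label{Step}
\inv V\;\cap\bigcap_{a\in L\setminus L_o}\pre_a(\{V\})\;\cap\bigcap_{a\in L_o}\pre_a(\cU_a),
\end{equation}
where $V\in\cV_k$, $\cU_a\subseteq\cV_k$, and $\cU_a\ne\emptyset$ for $a\in L_u$. Call $k$ \emph{stable} if each member of $\cV_k$ lies in a member of $\cV_{k+1}$. Say that $V$ \emph{covers the initial states} if $V\cap(I_P\times I_S)$ projects onto both $I_P$ and $I_S$.

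\begin{theorem}\label{Thm:Finite}
Let $(P,S)$ be Noetherian. Then a stable index exists, and for every stable index $k$ the following are equivalent:
\begin{enumerate}
\item some controller enforces $S$;
\item some member of $\cV_k$ covers the initial states;
\item some finite supervisor enforces $S$.
\end{enumerate}
In \textup{(3)} the states of the supervisor can be taken to be the maximal members of $\cV_k$.
\end{theorem}

\begin{proof}
By (N1) there is a map $\rho$ from $\cK$ to the ordinals that is strictly increasing with respect to inclusion. Write $\max\cV$ for the set of maximal members of $\cV$ and put
\begin{equation}\label{Rank}
o(\cV)=\bigoplus_{V\in\max\cV}\omega^{\rho(V)}.
\end{equation}
By~\eqref{Step}, each $V'\in\max\cV_{k+1}$ lies in some $V\in\max\cV_k$. If $V'\notin\max\cV_k$, the inclusion is strict, and $V\notin\max\cV_{k+1}$ by maximality of $V'$. If $k$ is not stable, at least one member of $\max\cV_k$ is missing from $\max\cV_{k+1}$. Hence $o(\cV_{k+1})<o(\cV_k)$ unless $k$ is stable, and a stable index exists.

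(1)$\Rightarrow$(2). Let $C$ be a controller, and for $c\in Q_C$ put
$$W_c=\{(p,s)\in Z\mid (c,p)\sim s\}.$$
We show by induction on $k$ that every $W_c$ lies in a member of $\cV_k$. This is clear for $k=0$. Assume it for $k$, choose $V(c')\in\cV_k$ containing $W_{c'}$ for each $c'$, and fix $c$. We may assume $W_c\neq\emptyset$.

Every state of $S$ has a $\theta$-transition for every $\theta$, so $c$ has a $\theta$-successor $c'$. Since $\theta$-transitions of $P$ and $S$ are deterministic, $\phi_\theta(W_c)\subseteq W_{c'}$. Repeating this argument, each $\phi_\pi(W_c)$ lies in some $W_{c'}$ and hence in a member of $\cV_k$. By (N3) there is $V\in\cV_k$ with $W_c\subseteq\inv V$.

For $a\in L\setminus L_o$ the controller does not move, so $W_c\subseteq\pre_a(\{W_c\})\subseteq\pre_a(\{V\})$. For $a\in L_o$ put $\cU_a=\{V(c')\mid c\tr{a}c'\}$, which is nonempty if $a\in L_u$. The two matching conditions for $(c,p)\sim s$ give (i) and (ii), so $W_c\subseteq\pre_a(\cU_a)$. Thus $W_c$ lies in a set of the form~\eqref{Step}, which completes the induction. If $C$ enforces $S$, then $W_\imath$ covers the initial states, and so does any set containing it.

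(2)$\Rightarrow$(3). Let $V\in\max\cV_k$. By stability, $V$ lies in a set~\eqref{Step} built from some $V'\in\cV_k$ and some families $\cU_a^V\subseteq\cV_k$. Then $V\subseteq\inv V'\subseteq V'$, so $V'=V$. For each $U\in\cV_k$ choose $\widehat U\in\max\cV_k$ containing $U$. Define a finite supervisor with states $\max\cV_k$ and transitions
$$V\tr{a}\widehat U\qquad(a\in L_o,\ U\in\cU^V_a).$$
It never disables an event of $L_u$. The relation $\{((V,p),s)\mid(p,s)\in V\}$ is a bisimulation. Indeed, outputs agree because $V\subseteq Z_0$. Flows are matched because $V\subseteq\inv V$. Unobserved events are matched because $V\subseteq\pre_a(\{V\})$, and observed events because $V\subseteq\pre_a(\cU^V_a)$ and $U\subseteq\widehat U$. As the initial state we take a maximal member that covers the initial states.

The implication (3)$\Rightarrow$(1) is immediate.
\end{proof}

The transitions of this supervisor do not depend on $I_P$ or $I_S$. One automaton, started in a suitable state, serves for all initial conditions that admit a controller.

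\subsection{Examples}
\subsubsection{Switched polynomial systems}
Here $Z$ consists of one copy of $\R^N$ for each pair of modes, where $N$ is the sum of the two state dimensions. A \emph{description} assigns to each pair of modes a radical ideal of $\Q[z_1,\dots,z_N]$, given by generators. Let $\cK$ be the collection of real zero sets of descriptions.

\begin{proposition}\label{Prop:Poly}
This collection satisfies \textup{(N1)--(N3)}. The operations in \textup{(N2)} can be carried out on descriptions in primitive recursive time, in such a way that $\cap$ and $\inv$ only enlarge the ideals.
\end{proposition}

\begin{proof}
Condition (N1) follows from Hilbert's basis theorem. Intersections, unions and preimages under polynomial maps correspond to sums, products and substitutions of ideals, followed by taking radicals. For a fixed pair of modes, (i) and (ii) are finite conjunctions of finite disjunctions of conditions $(r(x),r'(x'))\in U$, where $r$ and $r'$ are resets. By (F4) this settles $Z_0$, $\cap$ and $\pre_a$.

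To compute $\inv V$, fix a pair of modes and write the vector field on $\R^N$ as a finite sum $\sum_\mu u^\mu f_\mu(z)$ over monomials in $u$. Let $\delta_\mu$ be the Lie derivative along $f_\mu$. Call an ideal \emph{differential} if every $\delta_\mu$ maps it into itself. Starting from the ideal describing $V$, repeatedly replace the current radical ideal $J$ by the radical $J'$ of the ideal generated by $J$ and all $\delta_\mu J$. By the Leibniz rule it suffices to differentiate generators.

A minimal prime $\mathfrak p$ of $J$ contains $J'$ if and only if it is differential. One direction is clear. For the other, take $h\notin\mathfrak p$ belonging to all the other minimal primes of $J$. For $g\in\mathfrak p$ we have $gh\in J$, so $h\,\delta_\mu g+g\,\delta_\mu h\in J'\subseteq\mathfrak p$, and therefore $\delta_\mu g\in\mathfrak p$.

Now let $\mathfrak q$ be a minimal prime of $J'$ that is not differential. It contains a minimal prime $\mathfrak p$ of $J$. If $\mathfrak p$ were differential, it would contain $J'$ and equal $\mathfrak q$. So $\mathfrak p$ is not differential, does not contain $J'$, and is strictly contained in $\mathfrak q$. The largest dimension of a non-differential minimal prime therefore drops in each round. After $N+1$ rounds, hence in primitive recursive time, we reach a differential ideal $J_\infty$.

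Along a trajectory, the generators of $J_\infty$ satisfy a homogeneous linear differential equation. The real zero set of $J_\infty$ is thus flow invariant, and so lies in $\inv V$. Conversely, $\inv V$ is flow invariant. If $g$ vanishes on it, differentiating at time $0$ shows that $\sum_\mu u^\mu\delta_\mu g$ vanishes on it for every $u$, and hence so does every $\delta_\mu g$. By induction on the rounds, $J_\infty$ vanishes on $\inv V$. This proves (N2).

For (N3), suppose that for each $V\in\cV$ there are $w_V\in W$ and $\pi_V\in\Theta^*$ with $\phi_{\pi_V}(w_V)\notin V$. Choose a polynomial $g_V$ that vanishes on $V$, in the pair of modes of $w_V$, and does not vanish at $\phi_{\pi_V}(w_V)$. Padding with flows of duration zero, we may assume that all the $\pi_V$ have the same length $r\geq1$. The function $\pi\mapsto g_V(\phi_\pi(w_V))$ is continuous on the convex set $\Theta^r$, analytic in its interior, and not identically zero. Its zero set is therefore closed and nowhere dense. Since $\cV$ is finite, some $\pi$ avoids all these zero sets. Then $\phi_\pi(W)$ lies in no member of $\cV$.
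\end{proof}

\begin{corollary}\label{Cor:Poly}
If $P$ and $S$ are switched polynomial systems and some controller enforces $S$, then a finite supervisor does.
\end{corollary}

\subsubsection{Analytic systems on compact manifolds}
The same conclusion holds when the continuous state spaces are compact real analytic manifolds and the vector fields, resets and outputs are analytic in all their arguments. Let $\cK$ consist of the common zero sets of families of analytic functions on $Z$. The ring of these functions is Noetherian~\cite{Frisch}, which gives (N1). The set $\inv V$ is cut out by the functions $g\circ\phi_\pi$ with $g$ vanishing on $V$. The remaining parts of (N2), and (N3), are proved as above. No algorithm is claimed in this case.

\section{The complexity of synthesis}

We can now state the main result.

\begin{theorem}\label{Thm:Main}
The existence of a controller in Problem~\ref{Prob} is decidable and $\bF_{\omega^\omega}$-complete. When a controller exists, a finite supervisor can be computed. Hardness holds already for instances with zero vector fields, resets of degree at most two, affine outputs, finitely many initial states, $L_o=L$ and $L_u=\emptyset$, in which $P$ simulates $S$.
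\end{theorem}

The upper bound is proved in Section~\ref{SSec:Upper}. The lower bound follows from Propositions~\ref{Prop:Set}, \ref{Prop:Live} and~\ref{Prop:Probe}.

\subsection{The upper bound}\label{SSec:Upper}
Carry out the iteration~\eqref{Step} on descriptions. The real zero sets of the descriptions at stage $k$ are the members of $\cV_k$. Stop when the stability condition holds for their \emph{complex} zero sets, which is tested by ideal membership. The index reached is then stable for the real zero sets too. By (F4) we can decide whether one of these covers the initial states and, if so, build the supervisor of Theorem~\ref{Thm:Finite}. Each pass takes primitive recursive time in the size of the current data, by Proposition~\ref{Prop:Poly}.

For a description $V$, put $\rho(V)=\bigoplus\omega^{\dim\mathfrak p}$, summing over the minimal primes $\mathfrak p$ of all its ideals. Then $\rho(V)<\omega^{N+1}$. When a complex zero set shrinks strictly, some of its irreducible components over $\Q$ are replaced by finitely many components of smaller dimension, so $\rho$ decreases. The complex zero set of~\eqref{Step} lies in that of $V$. The first paragraph of the proof of Theorem~\ref{Thm:Finite} therefore applies to complex zero sets. It shows that the rank~\eqref{Rank}, which is below $\omega^{\omega^{N+1}}$, decreases in every pass but the last. Its coefficients are bounded in terms of $N$, the number of descriptions and their numbers of minimal primes. By (F3) and (F4), the problem is in $\bF_{\omega^\omega}$.

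\subsection{Programs on sets of vectors}

\begin{definition}
A \emph{set program} has a vector $g$ of counters with values in $\N$, finitely many registers holding finite sets of vectors over $\N$ of a fixed length, and a finite directed graph with an initial and a final vertex. Initially $g=0$ and the registers are empty. Each edge carries one of the following instructions, where $X,Y$ are registers and $f$ is affine with coefficients in $\N$:
\begin{enumerate}
\item $g:=f(g)$;
\item decrement $g_i$, which blocks if $g_i=0$;
\item $X:=\emptyset$;
\item $X:=X\cup\{f(g)\}$, or $X:=X\cup\{f(g,y)\mid y\in Y\}$;
\item \emph{lower} $X$ in coordinate $i$: delete the vectors with $x_i=0$ and subtract $1$ from $x_i$ in the others;
\item \emph{assert} $X\neq\emptyset$, which blocks if $X$ is empty.
\end{enumerate}
The program \emph{succeeds} if some path from the initial to the final vertex can be executed without blocking.
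\end{definition}

\begin{proposition}\label{Prop:Set}
Deciding whether a set program succeeds is $\bF_{\omega^\omega}$-hard.
\end{proposition}

The proof needs three lemmas. Fix $d\geq1$. On $\N^d$, let $\preceq$ be the lexicographic order, $\leq$ the componentwise order, and $\|\beta\|$ the largest entry of $\beta$. We identify $\beta$ with the ordinal $\omega^{d-1}\beta_1+\dots+\beta_d$. The function $F_\beta(n)$ is not monotone in $\beta$, so we use a variant:
$$G_0(n)=n+1,\qquad G_\beta(n)=\max\{G_\delta^{n+1}(n)\mid\delta\prec\beta,\ \|\delta\|\leq n\}\quad(\beta\neq0).$$
The \emph{value} of a triple $(\beta,u,\nu)\in\N^d\times\N\times\N$ is $G_\beta^u(\nu)$. A \emph{balanced pair} of type $0$ consists of the triples $(0,1,m)$ and $(0,0,m+1)$, where $m\in\N$. A balanced pair of type $j\in\{1,\dots,d\}$ consists of $(\beta,1,m)$ and $(\beta',m+1,m)$, where
\begin{equation}\label{Pair}
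\beta=(\gamma_1,\dots,\gamma_{j-1},\gamma_j+1,0,\dots,0),\qquad\beta'=(\gamma_1,\dots,\gamma_j,m,\dots,m)
\end{equation}
and $0\le\gamma_1,\dots,\gamma_j\leq m$.

\begin{lemma}\label{Lem:G}
The function $G_\beta(n)$ exceeds $n$ and is nondecreasing in $n$ and, for $\preceq$, in $\beta$. The triples of a balanced pair have the same value. If $\|\beta\|\leq n$, then $G_\beta(n)=F_\beta(n)$.
\end{lemma}

\begin{proof}
The inequality $G_\beta(n)>n$ and monotonicity in $n$ follow by induction on $\beta$. Monotonicity in $\beta$ holds because $G_\beta(n)\geq G_0(n)$ and the set in the maximum grows with $\beta$. For type $0$ both values are $m+1$. In~\eqref{Pair}, $\beta'$ is the $\preceq$-largest $\delta\prec\beta$ with $\|\delta\|\leq m$, so $G_\beta(m)=G_{\beta'}^{m+1}(m)$.

A nonzero $\beta$ with $\|\beta\|\leq n$ has the form~\eqref{Pair} with $m=n$. Unfolding the definition of $F$ gives $F_\beta(n)=F_{\beta'}^{n+1}(n)$. Here $\|\beta'\|\leq n$ and all arguments of $F_{\beta'}$ are at least $n$, so the last claim follows by induction on $\beta$.
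\end{proof}

A \emph{stack} is a finite sequence $\sigma=\sigma_1\dots\sigma_l$ in $\N^d$ with $\sigma_1\succeq\dots\succeq\sigma_l$. The \emph{value} of a configuration $(\sigma,n)$, where $n\in\N$, is $G_{\sigma_1}\circ\dots\circ G_{\sigma_l}(n)$. The statement $\sigma_h\succeq\beta$ is taken to be true for $h=0$ and false for $h>l$.

A \emph{move} chooses $\ell\in\N$ and the two triples $(\beta,u,\nu)$ and $(\beta',u',\nu')$ of a balanced pair, \emph{in either order}, such that
\begin{equation}\label{Tests}
n\geq\nu,\qquad\sigma_{\ell+u}\succeq\beta,\qquad\sigma_\ell\succeq\beta'.
\end{equation}
It replaces the stack by $\sigma_1\dots\sigma_\ell$ followed by $u'$ copies of $\beta'$, and it replaces $n$ by $\nu'$. The last test ensures that the result is a stack.

\begin{lemma}\label{Lem:Moves}
No move increases the value. If $\|\beta\|\leq n$, there are sequences of moves from $(\beta,n)$ to $(\epsilon,F_\beta(n))$ and back.
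\end{lemma}

\begin{proof}
By~\eqref{Tests}, the entries $\sigma_{\ell+1},\dots,\sigma_{\ell+u}$ exist and are all $\succeq\beta$. By Lemma~\ref{Lem:G}, the old value is at least
$$G_{\sigma_1}\circ\dots\circ G_{\sigma_\ell}\big(G_\beta^u(\nu)\big)=G_{\sigma_1}\circ\dots\circ G_{\sigma_\ell}\big(G_{\beta'}^{u'}(\nu')\big),$$
which is the new value.

For the second claim, we show by induction on $\beta$ that $(\sigma\beta,n)$ is joined to $(\sigma,G_\beta(n))$ by reversible moves whenever $\sigma\beta$ is a stack and $\|\beta\|\leq n$. Let $\ell$ be the length of $\sigma$ and let $m=n$. If $\beta=0$, one move of type $0$ suffices. Otherwise a move replaces $\beta$ by $n+1$ copies of the vector $\beta'$ in~\eqref{Pair}, and the induction hypothesis removes these one by one. In both cases the first move is undone by the same pair in the opposite order, with the same $\ell$.
\end{proof}

A finite set $X\subseteq\N\times\N^d$ \emph{codes} the stack with entries
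$$\sigma_i=\max\nolimits_{\preceq}\{\delta\mid(h,\delta)\in X\text{ for some }h\geq i\},$$
for those $i\geq1$ for which this set is nonempty. We call $h$ the height of $(h,\delta)$.

\begin{lemma}\label{Lem:Impl}
There is a program fragment of size polynomial in $d$, acting on a register $X$, a counter $n$ and auxiliary variables, whose complete executions perform exactly the moves on the coded configuration.
\end{lemma}

\begin{proof}
Put $\beta^{(0)}=\beta$ and $\beta^{(i)}=(\beta_1,\dots,\beta_{i-1},\beta_i+1,0,\dots,0)$ for $1\leq i\leq d$. Then $\delta\succeq\beta$ if and only if $\delta\geq\beta^{(i)}$ for some $i$. For $h\geq1$, the test $\sigma_h\succeq\beta$ therefore says that, for some $i$, some element of $X$ is $\geq(h,\beta^{(i)})$.

The fragment first branches on the type and order of the pair, on the index $i$ for each of the two stack tests, and on whether $\ell=0$. In each branch the tests~\eqref{Tests} say that $n\geq\nu$ and that $X$ contains an element $\geq v_1$ and an element $\geq v_2$. Here $\nu,v_1,v_2$ are affine functions, with coefficients in $\N$, of the parameters $\ell,m,\gamma_1,\dots,\gamma_j$. A branch with $\ell\geq1$ proceeds as follows.
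\begin{enumerate}
\item Set three auxiliary registers $Y_1,Y_2,Y_3$ equal to $X$, empty $X$, and set the parameters to zero. Decrement $n$, and lower $Y_1$ and $Y_2$, by the constant terms of $\nu$, $v_1$ and $v_2$. From now on, accompany each increment of a parameter by decrementing $n$ and lowering $Y_1,Y_2$ by the coefficients of that parameter in $\nu,v_1,v_2$.
\item Repeat one or more times: increment $\ell$, lower $Y_3$ in the height coordinate, and add $\{(\ell,\delta)\mid(h,\delta)\in Y_3\}$ to $X$.
\item Repeat any number of times: increment $m$, and then optionally increment each of $\gamma_1,\dots,\gamma_j$ in turn.
\item Assert $Y_1\neq\emptyset$ and $Y_2\neq\emptyset$. Add $(\ell+u',\beta')$ to $X$ and set $n:=\nu'$.
\end{enumerate}
A branch with $\ell=0$ omits step (2) and any stack test whose index is $0$.

The loops generate exactly the parameter values with $\gamma_i\leq m$. Lowering a register by a total vector $v$ leaves it nonempty exactly when it had an element $\geq v$. So, for given parameters, some branch completes if and only if~\eqref{Tests} holds.

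After step (2), $X$ consists of the pairs $(i,\delta)$ with $1\leq i\leq\min(h,\ell)$ for some $(h,\delta)$ in the original set. It thus codes $\sigma_1\dots\sigma_\ell$. Adding $(\ell+u',\beta')$ appends $u'$ copies of $\beta'$. It leaves the first $\ell$ entries unchanged because $\sigma_\ell\succeq\beta'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Set}]
Take a Minsky machine of size $n_0\geq1$ with counters $c_i$. Put $d=n_0+2$ and $\beta_*=(1,0,\dots,0)$, and let
$$B=G_{\beta_*}(n_0)=F_{\omega^{n_0+1}}(n_0)=F_{\omega^\omega}(n_0).$$
The program has three phases.
\begin{enumerate}
\item Set $X=\{(1,\beta_*)\}$ and $n=n_0$. Perform any number of moves, and then empty $X$.
\item Run the machine. Accompany each increment of a $c_i$ by a decrement of $n$, and each decrement by an increment of $n$. Replace each test $c_i=0$ by the assignment $c_i:=0$. On halting, set $n:=n+\sum_ic_i$.
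\item Perform any number of moves. Then check that $n\geq n_0$ by $n_0$ decrements, and that $\sigma_1\succeq\beta_*$ by lowering $X$ by $(1,\beta_*)$ and asserting $X\neq\emptyset$.
\end{enumerate}
If the machine halts with counter sum always at most $B$, the program succeeds by Lemma~\ref{Lem:Moves}.

Conversely, consider a successful execution. Follow the value of the configuration during the moves of phases (1) and (3), and the quantity $n+\sum_ic_i$ during the run of the machine. This number starts at $B$ and never increases. The final check shows that it ends at $B$ or more, so it is constant. Hence every assignment $c_i:=0$ was applied to a counter that was already zero, and the counter sum never exceeded $B$. The simulated run is a true halting run within the bound, and (F1) completes the proof.
\end{proof}

\subsection{From programs to controllers}
We first store the registers of a program in the set of possible states of a nondeterministic system.

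Let $A$ be a switched polynomial system with event set $\Lambda$, zero vector fields and a scalar output. Suppose it has one initial state, whose mode has no incoming edges, and that some of the other modes are declared final. Let $R(w)$ be the set of states reached by $w\in\Lambda^*$. Call $w$ \emph{live} if some state of $R(w)$ has nonzero output. Call $w$ \emph{successful} if all its proper prefixes are live and $R(w)$ contains a state in a final mode.

\begin{proposition}\label{Prop:Live}
From a set program one can compute in polynomial time such a system $A$, with resets of degree at most two and linear outputs, that has a successful string if and only if the program succeeds.
\end{proposition}

\begin{proof}
Add an edge $\#$, carrying the instruction $g:=g$, from the final vertex to a new vertex. Let $\Lambda$ be the set of program edges. The modes are the pairs $(e,X)$, where $e$ is a program edge or the symbol \emph{start}, and $X$ is a register name or the symbol $*$. The modes with $e=\#$ are final. The continuous state is $(g,x,z)$, where $x$ has the length of a register element and $z$ is a scalar. The initial state has mode $(\mathit{start},*)$ and value $(0,0,1)$.

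Suppose $e'$ follows $e$ in the program graph, or $e$ is \emph{start} and $e'$ leaves the initial vertex. Each mode $(e,X')$ then has an $e'$-edge to $(e',X')$, which updates $g$ as instructed and keeps $x$ and $z$. We make the following changes.
\begin{itemize}
\item If $e'$ decrements $g_i$, then $z$ is multiplied by the old value of $g_i$.
\item If $e'$ empties $X$, the edge from $(e,X)$ is omitted.
\item If $e'$ lowers $X$ in coordinate $i$, the edge from $(e,X)$ replaces $(x_i,z)$ by $(x_i-1,zx_i)$.
\item If $e'$ adds $f(g)$ to $X$, there is an extra edge from $(e,*)$ to $(e',X)$ setting $x:=f(g)$. If it adds the image of $Y$, there is an extra edge from $(e,Y)$ to $(e',X)$ setting $x:=f(g,x)$.
\end{itemize}
The output in mode $(e,X')$ is $z$ if $e$ asserts $X'\neq\emptyset$, or if $e$ is not an assertion and $X'=*$. In all other modes it is $0$.

Induction on the length of an executable path $w$ gives three facts. All states of $R(w)$ carry the current value of $g$. Exactly one of them has a mode marked $*$, and it has $z\neq0$. Each register $X$ holds exactly the vectors $x$ of those states whose mode is marked $X$ and whose $z$ is nonzero.

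Consequently, for executable $w$, the string $we'$ is live if and only if it is an executable path. The empty string is live. So a string is executable if and only if all its prefixes are live, and the successful strings are the strings $w\#$ with $w$ an executable path to the final vertex.
\end{proof}

Next we force a controller to remember whether all the proper prefixes seen so far were live. The obstacle is that the specification must be written without knowing this bit, while any effect of the bit on the closed loop could be detected by bisimulation. We surround each test of the bit with decoys that produce all the permitted results. The test then adds a new behavior only when its result is forbidden.

Let $E=\{e_1,e_2,e_3,e_4\}$ be a set of new events. For families of subsets of $E$, write $\cF\wedge\cF'=\{D\cap D'\mid D\in\cF,\ D'\in\cF'\}$. Define
\begin{align*}
\cP_0&=\{D\mid |D|\geq3\},&\cP_1&=\cP_0\cup\{\emptyset\},&\cP_?&=\cP_0\cup\{\{e_3,e_4\}\},\\
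\cC_1&=\{D\mid |D|\geq2\},&\cC_0&=\cC_1\setminus\{\{e_1,e_2\}\},\\
\cO_1&=2^E,&\cO_0&=2^E\setminus\{\emptyset\}.
\end{align*}
For $i,b\in\{0,1\}$ we have
\begin{equation}\label{Query}
\cP_i\wedge\cC_b=\cO_i,\qquad\cP_?\wedge\cC_b=\cO_b.
\end{equation}
To see this, note that a set of size at least three meets every set of size at least two. Moreover, $\cP_0\wedge\cC_0$ contains $\cC_0$, the set $\{e_1,e_2\}=\{e_1,e_2,e_3\}\cap\{e_1,e_2,e_4\}$, and each singleton $\{e\}=(E\setminus\{e'\})\cap\{e,e'\}$, where we choose $\{e,e'\}\neq\{e_1,e_2\}$. Thus $\cP_0\wedge\cC_b=\cO_0$. Finally, $\{e_1,e_2\}$ is the only member of $\cC_1$ disjoint from $\{e_3,e_4\}$.

\begin{proposition}\label{Prop:Probe}
From the system $A$ of Proposition~\ref{Prop:Live} one can compute in polynomial time an instance $(P,S)$, of the restricted form in Theorem~\ref{Thm:Main}, that admits a controller if and only if $A$ has no successful string.
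\end{proposition}

\begin{proof}
Let $L=L_o=\Lambda\cup E\cup\{t\}$, where $t$ is a new event, and let $L_u=\emptyset$. Outputs are in $\R^2$. We use the following auxiliary states.
\begin{itemize}
\item For $D\subseteq E$, the state $[D]$ has output $(0,0)$ and transitions $[D]\tr{e}[\emptyset]$ for $e\in D$.
\item The state $\langle\cF\rangle$ has output $(0,0)$ and a $t$-transition to each $[D]$ with $D\in\cF$.
\item The \emph{probe} $\langle\cF,\cF',y\rangle$ has output $y$, a $t$-transition to each $[D]$ with $D\in\cF$, and an $a$-transition to $\langle\cF'\rangle$ for each $a\in\Lambda$.
\end{itemize}
To a state $v$ of $A$ with output $z$ we assign a number $\kappa$ and a list $M(v)$:
$$\begin{array}{l|c|l}
\text{mode of }v&\kappa&M(v)\\ \hline
\text{initial}&2&(1,1,z),\ (1,0,0)\\
\text{neither initial nor final}&3&(0,0,z),\ (1,1,z),\ (1,0,0)\\
\text{final}&4&(0,0,z)
\end{array}$$
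The \emph{companions} of $v$ in $S$ are $v$ itself, with its output changed to $(1,0)$, and the probes $\langle\cO_i,\cO_j,(\kappa,\zeta)\rangle$ for $(i,j,\zeta)\in M(v)$. Its companions in $P$ are $v$ itself, again with output $(1,0)$, the \emph{decoys} $\langle\cP_i,\cP_j,(\kappa,\zeta)\rangle$ for $(i,j,\zeta)\in M(v)$, and the \emph{true probe} $\langle\cP_?,\cP_?,(\kappa,z)\rangle$.

In both systems, a transition $v\tr{a}v'$ of $A$ gives $a$-transitions from $v$ to all the companions of $v'$. The initial states are the companions of the initial state of $A$. Companions of $v$ carry the continuous state of $v$, and transitions out of auxiliary states have identity resets. So $P$ and $S$ are switched polynomial systems with resets of degree at most two and affine outputs. The plant simulates the specification: it answers $v$ by $v$, each probe by the corresponding decoy, $\langle\cO_j\rangle$ by $\langle\cP_j\rangle$, and each $t$-transition by the one leading to $[E]$.

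\smallskip
\emph{Suppose that no string is successful.} Let $b(w)=1$ if all proper prefixes of $w$ are live, and $b(w)=0$ otherwise. The number $b'(w)=b(wa)$ does not depend on $a\in\Lambda$. Define a controller whose states are the strings $w\in\Lambda^*$ and the symbols $[D]$. It starts in $\epsilon$, has self-loops on flow labels, and has transitions
$$w\tr{a}wa\quad(a\in\Lambda),\qquad w\tr{t}[D]\quad(D\in\cC_{b(w)}),\qquad[D]\tr{e}[\emptyset]\quad(e\in D).$$
In the closed loop, $([D],[D'])\sim[D\cap D']$. Let $v\in R(w)$ have output $z$ in $A$. By~\eqref{Query}, each decoy of $v$, paired with $w$, is bisimilar to the corresponding probe of $S$. The true probe, paired with $w$, is bisimilar to $\langle\cO_{b(w)},\cO_{b'(w)},(\kappa,z)\rangle$.

This last probe is a companion of $v$ in $S$, because $(b(w),b'(w),z)\in M(v)$. Indeed, if $b(w)=0$, then $b'(w)=0$ and $w\neq\epsilon$, so the mode of $v$ is not initial. If $b(w)=1$, the mode of $v$ is not final, since $w$ is not successful. If in addition $b'(w)=0$, then $w$ is not live and $z=0$.

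It follows that the pairs $((w,v),v)$ with $v\in R(w)$, together with $\sim$, form a bisimulation. It matches the initial states, so the controller enforces $S$.

\smallskip
\emph{Suppose that a controller $C$ enforces $S$.} Every reachable state of $C\parallel P$ is then bisimilar to some state of $S$. For $c\in Q_C$, put $b(c)=1$ if $(c,\langle\cP_?\rangle)$ has a $t$-successor in which no event is enabled, and $b(c)=0$ otherwise.

Let $c$ be reachable in $C$ by $w\in\Lambda^*$, and let $v\in R(w)$ have output $z$ in $A$. The true probe of $v$, paired with $c$, is reachable. Its output shows that it is bisimilar to a probe $\langle\cO_i,\cO_j,(\kappa,z)\rangle$ of $S$. Comparing $t$-successors gives $i=b(c)$. Matching the $a$-transition of this probe shows that, for each $a\in\Lambda$, the state $c$ has an $a$-successor $c'$ with $b(c')=j$. The table now yields:
\begin{itemize}
\item if the mode of $v$ is initial, then $b(c)=1$;
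\item if $z\neq0$, then $i=j$, so for each $a\in\Lambda$ there is $c\tr{a}c'$ with $b(c')=b(c)$;
\item if the mode of $v$ is final, then $b(c)=0$.
\end{itemize}
If $w$ were successful, the first two statements would give, by induction along its prefixes, a state $c$ reachable by $w$ with $b(c)=1$. This contradicts the third.
\end{proof}

This completes the proof of Theorem~\ref{Thm:Main}.

\subsection{Synthesis and simulation}
The next statement extends a theorem of Benedikt, Duff, Sharad and Worrell~\cite{BDSW} to nondeterminism and flows. They proved that it is $\bF_\omega$-complete to decide whether a deterministic automaton with polynomial updates and a polynomial output has output zero on all strings.

\begin{proposition}\label{Prop:Sim}
Simulation and bisimilarity between switched polynomial systems are $\bF_\omega$-complete.
\end{proposition}

\begin{proof}
Put $V_0=Z_0$ and $V_{k+1}=\inv V_k\cap\bigcap_{a\in L}\pre_a(\{V_k\})$. Each $V_k$ contains all bisimulations, and it is one when $V_{k+1}=V_k$. For simulation of $S$ by $P$, omit condition (i) from $\pre_a$. Run the iteration on descriptions as in Section~\ref{SSec:Upper} and test the initial states by (F4). The rank is now $\rho(V_k)<\omega^{N+1}$, so (F3) gives membership in $\bF_\omega$. Hardness follows from~\cite{BDSW} by comparing an automaton with the system that always enables every event and has output zero.
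\end{proof}

\begin{corollary}\label{Cor:Sep}
For switched polynomial systems the following hold.
\begin{enumerate}
\item There is no multiply recursive map that turns instances of Problem~\ref{Prob} into pairs $(P',S')$ of switched polynomial systems in such a way that a controller exists if and only if $P'$ simulates $S'$.
\item No multiply recursive function of the size of a solvable instance bounds the number of states of its smallest finite supervisor.
\end{enumerate}
\end{corollary}

\begin{proof}
A map as in (1), followed by the algorithm of Proposition~\ref{Prop:Sim}, would decide Problem~\ref{Prob} in multiply recursive time. So would a bound as in (2): list the supervisors up to that size and test each closed loop, which is a switched polynomial system, for bisimilarity with $S$. By Corollary~\ref{Cor:Poly} this search is complete. Both conclusions contradict Theorem~\ref{Thm:Main} and (F2).
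\end{proof}

\section{Further examples and discussion}

\subsection{Discrete-event systems}
If $P$ and $S$ are finite and $\Theta$ is empty, we may take $\cK=2^Z$. Theorem~\ref{Thm:Finite} then gives a supervisor whose states are subsets of $Q_P\times Q_S$, as in the small model theorem of Zhou, Kumar and Jiang~\cite{ZKJ}. When all events are observed, this case is decidable in exponential time; see~\cite{Takai} and the recent treatment in~\cite{WZG}. Those arguments rest on the finiteness of $2^Z$. Theorem~\ref{Thm:Finite} shows that a chain condition can take its place.

\subsection{Linear systems with hidden disturbances}
Theorem~\ref{Thm:Finite} does not require finite branching. Consider switched systems in discrete time, so that $\Theta=\emptyset$, with affine outputs. Let each edge act by $x\mapsto Ax+Bd+b$, where the disturbance $d\in\R^r$ is arbitrary and does not appear in the label. Take for $\cK$ the finite unions of affine subspaces in each pair of modes.

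Conditions (N1) and (N3) are clear. Affine preimages and existential quantification over $d$ preserve finite unions of affine subspaces. So does universal quantification, since an affine space $\{z\}\times\R^r$ that lies in a finite union of affine subspaces lies in one of them. This gives (N2), so finite supervisors suffice for this class too.

\subsection{Continuous measurements}
Suppose that the plant has, in each mode, a scalar polynomial measurement of its state. Let the controller read, with each observed event, the value of the measurement after the transition. Its event labels are then pairs in $L_o\times\R$, while the closed loop keeps the labels of the plant.

\begin{proposition}\label{Prop:Undec}
With one such measurement, the existence of a controller is undecidable, even for zero vector fields and affine resets.
\end{proposition}

\begin{proof}
Let $f\in\mathbb Z[x_1,\dots,x_n]$. The plant consists of two copies, $i=1,2$, of a system with modes \emph{count}, \emph{read} and \emph{stop}. Copy $i$ has constant output $i$ and has an initial state in mode \emph{count} with $x=0$. In that mode, event $a_j$ increments $x_j$ and event $b$ leads to \emph{read}. Event $e$ leads from \emph{read} to \emph{stop}. The measurement is $f(x)$ in mode \emph{read} of copy $1$, and $0$ everywhere else. All events are observed and controllable. The specification is the plant without the $e$-edge of copy $2$.

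If $f$ has no zero in $\N^n$, it suffices to disable $e$ exactly when the last measurement was $0$. Suppose that $f(x)=0$ with $x\in\N^n$. An enforcing controller must allow copy $1$ to count up to $x$ and then perform $b$ and $e$. The same events produce the same measurements in copy $2$. The closed loop can therefore perform $e$ with output $2$, which the specification cannot. Thus a controller exists if and only if $f$ has no zero in $\N^n$, and this is undecidable~\cite{Mat}.
\end{proof}

\subsection{Discussion}
For a faithful plant, the results of~\cite{Tab} reduce synthesis to a simulation test and give a controller no larger than the specification. For switched polynomial systems under event-based control, dropping faithfulness leaves the problem decidable and the controllers finite, but both the reduction and the size bound fail beyond every multiply recursive scale. Our lower bound uses quadratic resets. We have not determined the exact complexity for linear systems or for systems without resets, and we have not treated controllers that choose the continuous inputs. The first two cases are decidable by Theorem~\ref{Thm:Main} and are natural places to look for faster algorithms.

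\end{document}
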